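# Zero-error communication with noisy feedback: a single-letter converse and the cycle-closed channels that reach capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** With noiseless feedback, every discrete memoryless channel (DMC) that has a disprover attains its Shannon capacity with zero error. We ask when noisy feedback does the same. We prove a single-letter upper bound on the adaptive zero-error capacity that holds for every pair of forward and feedback DMCs.

The bound gives a dichotomy for *cycle-closed* channels with a disprover, on input alphabets $\mathcal X$ of any size. If some capacity-achieving input has a posterior that is a random utility model, then every feedback link of capacity above $\log|\mathcal X|$ achieves the Shannon capacity. Otherwise all links without a disprover fall short by a fixed amount, however large their capacity. So do all links whose disprovers carry little information.

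We also find the capacity exactly for a full-dimensional polytope of forward channels, when the feedback link is the product of a factorizing channel and a high-capacity channel without a disprover. Finally, the method gives a single-letter upper bound on the zero-undetected-error capacity of every DMC.

## I. Introduction

Zero-error block codes need two inputs that can never be confused [1]. Variable-length codes with noiseless feedback need only a *disprover*, an output that some input can produce and another cannot. Massey [2] showed that one disprover raises the zero-error capacity to the Shannon capacity $C$. This is also implicit in Burnashev's work [3].

Asadi and Devroye [4] asked what survives when the feedback link is itself a DMC. They proved that if both links have a disprover, then Forney's zero-undetected-error capacity $C_{0u}$ [5] is achievable. This settles the problem when $C_{0u}=C$. That equality holds for acyclic channels [6] and, more generally, for channels that factorize as $W(y|x)=A(x)B(y)$ on their support [7]. Later work [8], [9] obtained rates between $C_{0u}$ and $C$.

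We know of no published converse for this problem other than $C$ itself. Even without feedback, upper bounds are difficult, because $C_{0u}$ tends to the Sperner capacity of a graph in the low-noise limit [10], [11]. The single-letter bound of [12] works by coupling the output with that of an auxiliary channel, and does not treat feedback.

**Contribution.** We regard an output as a *menu*, the set of inputs that could have caused it, and the posterior as a random choice from that menu. Factorizing channels then correspond to Luce's choice rule [13]. We show that the relevant class for noisy feedback is the larger one of *random utility models* [14], in which one picks the best item of the menu under a random ranking.

- Theorem 1 is a single-letter converse for all pairs of DMCs.
- Theorem 2 is a ranking scheme for feedback links with enough Shannon capacity.
- Theorem 3, the main result, determines which cycle-closed channels reach $C$ with every such link. The class includes all acyclic channels and all channels in which every nonempty set of inputs is a menu.
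- Theorem 4 gives the exact capacity on two families of forward channels, each with nonempty interior, for feedback links of a product form.
- Theorem 5 bounds $C_{0u}$ for every DMC and gives a necessary condition for $C_{0u}=C$.

The converses rest on Lemma 1, which replaces the channel one letter at a time and needs no coupling. The comparison it uses is a lower orthant order [15]. The potential in Lemma 2 is dual to the network flow in Fiorini's proof [16] of Falmagne's theorem [17]. The scheme uses the constant-sum device familiar from acyclic channels [6], [11], and the idea of spending feedback on verification [8], [9].

We do not solve the problem for all channels. Example 2 shows that the formula of Theorem 4 can fail outside its hypotheses.

## II. Definitions

Logarithms are natural. All alphabets are finite, and every output is reachable from some input.

**Channels and menus.** The forward channel is $W:\mathcal X\to\mathcal Y$, with $k=|\mathcal X|$. The feedback channel is $V:\mathcal U\to\mathcal Z$. The *menu* of $y$ is $T(y)=\{x:W(y|x)>0\}$, and $\mathcal D$ is the family of all menus. Thus $y$ is a disprover when $T(y)\ne\mathcal X$. We assume throughout that $W$ has a disprover, since otherwise the zero-error capacity is zero. The *menu channel* is
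$$\bar W(T|x)=\sum_{y:\,T(y)=T}W(y|x).$$
It is positive exactly when $x\in T\in\mathcal D$. Define $\bar V$ from $V$ in the same way. If $V$ has no disprover, then $C(\bar V)=0$. The *box* of a sequence of menus is $T_1\times\dots\times T_n$.

**Adaptive zero-error capacity.** The message $m$ is uniform on $\{1,\dots,M\}$. At time $t$ the terminals send $X_t=f_t(m,Z^{t-1})$ and $U_t=g_t(Y^{t-1})$ over the two independent channels. At a stopping time $\tau$ of $(Y_t)$, the receiver outputs an estimate that equals $m$ with probability one. The capacity $C_{0fa}(W,V)$ is the supremum of the rates $R$ for which there are such codes with $M\to\infty$ and $\log M\ge R\,\mathbb E\tau$.

In [4] the clock runs until the transmitter also knows that the message has arrived. Our upper bounds cover that model, because they charge less time. Our lower bounds hold in it whenever $V$ has a disprover, as [4] assumes.

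**Zero-undetected-error codes.** These are block codes whose decoder may erase but never errs. Without feedback, $C_{0u}(W)$ is the supremum of their rates under vanishing maximal erasure probability. It is positive when $W$ has a disprover [5].

**Random utility.** A *ranking* $\pi$ is a linear order on $\mathcal X$, and $\pi(T)$ is the highest letter of $T$. A *random utility model* is a function
$$\rho(x|T)=\Pr\{\pi(T)=x\}$$
for some random ranking $\pi$. An input distribution $P$ has a *random utility posterior* if, for some such $\rho$, we have $P_{X|Y}(x|y)=\rho(x|T(y))$ for all $x$ and all $y$ with $PW(y)>0$. Factorizing channels have this property: rank the letters by independent exponential clocks of rates $P(x)A(x)$.

**Cycle-closed channels.** A *cycle* in a family of sets consists of distinct members $T_1,\dots,T_l$, with $l\ge2$, and distinct letters $x_i\in T_i\cap T_{i+1}$, where $T_{l+1}=T_1$. The family is *cycle-closed* if it contains $T_1\cup\dots\cup T_l$ for every cycle. We call $W$ cycle-closed if $\mathcal D$ is.

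Acyclic channels are cycle-closed. So are channels whose menus are nested, or are all the intervals of a line, or are closed under taking supersets. Menu channels on $\mathcal X$ lie in a product of simplices, one for each input. At every interior point all nonempty sets are menus, so the whole interior is cycle-closed.

**Two single-letter quantities.** The first is
$$\Gamma(P)=\max_\rho\sum_{x,T}P(x)\bar W(T|x)\log\frac{\rho(x|T)}{P(x)},\tag{1}$$
where $\rho$ ranges over random utility models. Equivalently,
$$\Gamma(P)=I(P,W)-\min_\rho\sum_yPW(y)\,D\big(P_{X|Y=y}\,\|\,\rho(\cdot|T(y))\big).\tag{2}$$

For the second, let $q$ be a probability distribution on the nonempty subsets of $\mathcal X$. Let $\lambda(x,T)\ge0$ be weights that vanish unless $x\in T\in\mathcal D$. The pair $(\lambda,q)$ is *admissible* if
$$\sum_{T:\,x\in T\subseteq S}\lambda(x,T)\le\sum_{T:\,x\in T\subseteq S}q(T)\qquad\text{for all }x\in S\subseteq\mathcal X.\tag{3}$$
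Put
$$\Lambda(P)=\inf_{(\lambda,q)\text{ admissible}}\ \sum_{x,T}P(x)\bar W(T|x)\log\frac{\bar W(T|x)}{\lambda(x,T)}.\tag{4}$$

Adding a small constant to $\lambda$ and $q$ on every menu and renormalizing preserves (3). We may therefore restrict (4) to weights that are positive whenever $x\in T\in\mathcal D$. So $\Lambda$ is an infimum of linear functions, and is concave and upper semicontinuous. Taking $\lambda(x,T)=q(T)=P\bar W(T)$ gives
$$\Lambda(P)\le I(P,\bar W)\le I(P,W).\tag{5}$$

## III. Zero-error communication with noisy feedback

### A. The converse

Fix every coordinate of a box except one. The box then misses a given set of words exactly when the remaining menu lies inside a certain set $S$. Condition (3) compares precisely these events.

**Lemma 1.** Let $A,B\subseteq\mathcal X^n$. Consider a process in which $X_t$ is determined by the past and, given the past, $T_t$ has law $\bar W(\cdot|X_t)$. Let $q_1,\dots,q_n$ be distributions on nonempty sets, and suppose that $(\lambda,q_t)$ satisfies (3) at every letter $x$ that $X_t$ can take. Then
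$$\mathbb E\Big[\mathbf 1\{X^n\in A,\ \textstyle\prod_tT_t\text{ misses }B\}\displaystyle\prod_{t=1}^n\frac{\lambda(X_t,T_t)}{\bar W(T_t|X_t)}\Big]\le\Pr\Big\{\textstyle\prod_tT'_t\text{ meets }A\text{ and misses }B\Big\},$$
where the $T'_t\sim q_t$ are independent.

*Proof.* Write $H=T'_{t+1}\times\dots\times T'_n$. Let $F_t(x^t,T^t)$ be the probability that $\{x^t\}\times H$ meets $A$ and $T_1\times\dots\times T_t\times H$ misses $B$. Then $F_0$ is the right side of the lemma, and $F_n$ is the indicator on the left. We claim that, for each possible value $x$ of $X_t$,
$$\sum_T\lambda(x,T)\,F_t(x^{t-1}x,\,T^{t-1}T)\le F_{t-1}(x^{t-1},T^{t-1}).\tag{6}$$

Condition on $H$. If $\{x^{t-1}x\}\times H$ misses $A$, the left side is zero. Otherwise let $S$ be the set of letters $a$ for which $T_1\times\dots\times T_{t-1}\times\{a\}\times H$ misses $B$. The left side is then
$$\sum_{x\in T\subseteq S}\lambda(x,T)\le\sum_{x\in T\subseteq S}q_t(T).$$
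If $x\in T'_t\subseteq S$, both events in the definition of $F_{t-1}$ occur. This proves (6).

By (6), $F_t(X^t,T^t)\prod_{s\le t}\lambda(X_s,T_s)/\bar W(T_s|X_s)$ is a supermartingale. Comparing its means at times $n$ and $0$ gives the lemma. ∎

**Theorem 1.** For every $W$ and $V$,
$$C_{0fa}(W,V)\le\max_P\min\{I(P,W),\ \Lambda(P)+C(\bar V)\}.\tag{7}$$

*Proof.* Put $r=C(\bar V)$, and take codes of rate $R>0$ with $M\to\infty$. Fix $\epsilon>0$ and let $n=\lceil(1+\epsilon)R^{-1}\log M\rceil$. Let both terminals keep transmitting until time $n$. Markov's inequality gives $\Pr\{\tau\le n\}\ge\epsilon/(1+\epsilon)$. Hence, for some type $P_n$, the event that $\tau\le n$ and $X^n$ has type $P_n$ has probability $e^{-o(n)}$. Pass to a subsequence with $P_n\to P$.

Choose three auxiliary objects:

- a positive distribution $Q$ with $\sum_xP(x)D(W(\cdot|x)\|Q)\le I(P,W)+\epsilon$;
- an admissible pair $(\lambda,q)$, with positive weights, that is within $\epsilon$ of the infimum (4);
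- the capacity-achieving output distribution $Q_b$ of $\bar V$, for which $D(\bar V(\cdot|u)\|Q_b)\le r$ for all $u$.

Let $T_t$ and $\bar Z_t$ be the menus of $Y_t$ and $Z_t$. By Azuma's inequality there is a set $E$ of outcomes $(m,y^n,z^n)$, each of positive probability, with $\Pr(E)\ge e^{-o(n)}$, on which $\tau\le n$ and
$$\prod_t\frac{W(Y_t|X_t)}{Q(Y_t)}\le e^{n(I(P,W)+3\epsilon)},\tag{8}$$
$$\prod_t\frac{\bar W(T_t|X_t)}{\lambda(X_t,T_t)}\le e^{n(\Lambda(P)+3\epsilon)},\tag{9}$$
$$\prod_t\frac{\bar V(\bar Z_t|U_t)}{Q_b(\bar Z_t)}\le e^{n(r+\epsilon)}.\tag{10}$$

If the $Y_t$ were instead i.i.d. with law $Q$, the receiver would be correct with probability at most $1/M$. So (8) gives
$$\Pr(E)\le e^{n(I(P,W)+3\epsilon)}/M.\tag{11}$$

Next fix a sequence $\bar z^n$ of feedback menus. Let $\Pr_{\bar z}$ be the law under which $Z_t$ is drawn from $V(\cdot|U_t)$ conditioned on having menu $\bar z_t$. If that is impossible, let $Z_t$ be any letter with this menu. By (10),
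$$\Pr(E)\le e^{n(r+\epsilon)}\sum_{\bar z^n}Q_b^n(\bar z^n)\Pr\nolimits_{\bar z}(E).\tag{12}$$
Let $A_m$ be the set of words that the transmitter sends for message $m$ as $z^n$ ranges over the sequences with menus $\bar z^n$.

Take an outcome $(m,y^n,z^n)\in E$ with these menus. We claim that its box $\prod_tT(y_t)$ misses $A_{m'}$ for every $m'\ne m$. Suppose instead that it contains the word $x'^n$ generated by $m'$ and $z'^n$. Then each factor $W(y_t|x'_t)$ is positive. Each factor $V(z'_t|g_t(y^{t-1}))$ is also positive, because $z'_t$ and $z_t$ have the same menu. So $(m',y^n,z'^n)$ has positive probability. On that outcome the receiver outputs $m$, contradicting zero error.

Let $\mathcal R_m$ be the set of boxes that meet $A_m$ and miss $\bigcup_{m'\ne m}A_{m'}$. Lemma 1 and (9) give
$$\Pr\nolimits_{\bar z}(E\mid m)\le e^{n(\Lambda(P)+3\epsilon)}\,q^n(\mathcal R_m).$$
The sets $\mathcal R_m$ are disjoint. Averaging over $m$ and using (12),
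$$\Pr(E)\le e^{n(\Lambda(P)+r+4\epsilon)}/M.\tag{13}$$

Since $\Pr(E)\ge e^{-o(n)}$, inequalities (11) and (13) show that $R/(1+\epsilon)$ is at most the right side of (7) plus $4\epsilon$. Let $\epsilon\to0$. ∎

### B. A ranking scheme

Feedback can play two roles. It can carry information that is probably right, and it can carry information that is certainly right. We give these roles to two parallel links, $V_2$ and $V_1$ respectively. The link $V_1$ may be absent.

**Theorem 2.** If $V=V_1\times V_2$ and $C(V_2)>\log k$, then
$$C_{0fa}(W,V)\ge\max_P\min\{I(P,W),\ \Gamma(P)+C_{0u}(V_1)\}.\tag{14}$$

*Proof.* Fix $P$ and a maximizer $\rho$ in (1). Put
$$G=\mathbb E\log\frac1{\rho(X|T(Y))}=H(P)-\Gamma(P).$$
Comparison with a uniform ranking gives $G\le\log k$. Let $R>0$ be below the minimum in (14). Choose $\epsilon>0$, and a rate $r'$ that is zero or below $C_{0u}(V_1)$, such that
$$G+\epsilon<C(V_2),\qquad\max\{G+2\epsilon-r',\,0\}<H(P)-R.\tag{15}$$

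*Rankings.* Draw $\lceil e^{n(G+\epsilon)}\rceil$ sequences $(\pi^j_1,\dots,\pi^j_n)$ of independent rankings from the law that defines $\rho$. Say that $j$ *selects* $x^n$ from $T^n$ if $\pi^j_t(T_t)=x_t$ for all $t$. A pair with
$$\prod_t\rho(x_t|T_t)\ge e^{-n(G+\epsilon/2)}\tag{16}$$
is selected by no index with probability at most $\exp(-e^{n\epsilon/2})$. There are only exponentially many pairs, so we can fix a list that selects every pair satisfying (16).

Let $h_j(x^n)$ be the sum over $t$ of the position of $x_t$ in $\pi^j_t$. If $j$ selects $\hat x^n$ from $T^n$, then $\hat x^n$ is the unique minimizer of $h_j$ on the box. Therefore
$$x^n\in\textstyle\prod_tT_t\ \text{ and }\ h_j(x^n)=h_j(\hat x^n)\quad\Longrightarrow\quad x^n=\hat x^n.\tag{17}$$

*Tags.* For large $n$, the pair $(j,h_j(x^n))$ takes at most $e^{n(G+2\epsilon)}$ values. Encode it injectively as $\operatorname{tag}(j,x^n)=(\sigma,\nu)$, where $\sigma$ takes $\lceil e^{n(G+2\epsilon-r')}\rceil$ values and $\nu$ takes $\lceil e^{nr'}\rceil$ values.

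*Codes.* Take types $P_n\to P$ supported within the support of $P$. The uniform law on any set containing half of the type class is at most $2(n+1)^kP_n^{\otimes n}$. Since $R<I(P,W)$, random coding and expurgation show that every such set contains a code of $\lceil e^{nR}\rceil$ distinct words with maximal error probability $o(1)$, uniformly in the set.

Remove such codes one at a time until half of the class is used. By (15) there are enough of them to assign one to each value of $\sigma$. This gives an *injective* map $c(m,\sigma)$ such that each $c(\cdot,\sigma)$ is a reliable code for $W$.

Algorithm 1 sends $B$ messages in blocks of length $n$. Hats mark the receiver's quantities.

> **Algorithm 1: Transmission with ranking tags**
>
> Set $\sigma_{-1}=\sigma_0=\hat\sigma_{-1}=\hat\sigma_0=1$. For $b=1,\dots,B$:
>
> 1. In block $b$, the transmitter sends $\mathbf x_b=c(m_b,\sigma_{b-2})$.
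> 2. The receiver decodes $\hat{\mathbf x}_b=c(\hat m_b,\hat\sigma_{b-2})$ in the code $c(\cdot,\hat\sigma_{b-2})$. It finds an index $\hat j$ that selects $\hat{\mathbf x}_b$ from the received menus. If there is none, it marks the run as failed and takes $\hat j=1$. It sets $(\hat\sigma_b,\hat\nu_b)=\operatorname{tag}(\hat j,\hat{\mathbf x}_b)$.
> 3. In block $b+1$, the receiver sends $\hat j$ over $V_2$ with an ordinary code, and $\hat\nu_b$ over $V_1$ with a zero-undetected-error code.
> 4. The transmitter decodes an index $j$ and sets $(\sigma_b,\nu_b)=\operatorname{tag}(j,\mathbf x_b)$. It raises an alarm unless the decoder for $V_1$ returns $\nu_b$.
>
> After block $B+1$, the transmitter sends $\sigma_{B-1}$, $\sigma_B$ and its alarm bit with a zero-undetected-error code for $W$. The receiver accepts $(\hat m_1,\dots,\hat m_B)$ if the run has not failed and it decodes $(\hat\sigma_{B-1},\hat\sigma_B,\text{no alarm})$. Otherwise it erases.

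Suppose that the receiver accepts. Then $\nu_b=\hat\nu_b$ for every $b$, and $\sigma_b=\hat\sigma_b$ for $b=B-1,B$. Whenever the two tags of block $b$ agree, (17) gives $\mathbf x_b=\hat{\mathbf x}_b$, because the transmitted word always lies in the received box. Injectivity of $c$ then gives $m_b=\hat m_b$ and $\sigma_{b-2}=\hat\sigma_{b-2}$. By backward induction, all messages are correct. This argument holds for every possible outcome of both channels.

For fixed $B$, all the component codes succeed with probability tending to one, uniformly in the messages. By the law of large numbers, (16) also holds in every block with probability tending to one. So the erasure probability vanishes. The final transmission takes $O(n)$ channel uses, with a constant independent of $B$, so the rate approaches $R$ as $B$ grows.

Repeating the run until the receiver accepts gives an adaptive zero-error code of the same asymptotic rate. If $V$ has a disprover, the run can replace the block code in the toggle-bit protocol of [2], [4]. The transmitter then also learns of success, at no cost in rate. ∎

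### C. When the Shannon capacity is reached

The next lemma builds admissible pairs. Let $\mathcal F$ be a family of nonempty sets, and let $d(x,T)$ be real numbers for $x\in T\in\mathcal F$. Define $\phi$, and its Möbius transform $q_d$, by
$$\phi(S)=\max_\pi\sum_{T\in\mathcal F,\ T\subseteq S}d(\pi(T),T)=\sum_{T\subseteq S}q_d(T).\tag{18}$$
The function $q_d$ may take negative values.

**Lemma 2.** For all $x\in S$,
$$\sum_{T\in\mathcal F:\,x\in T\subseteq S}d(x,T)\le\sum_{T:\,x\in T\subseteq S}q_d(T).\tag{19}$$
If $\mathcal F$ is cycle-closed, then $q_d$ vanishes outside $\mathcal F$.

*Proof.* The right side of (19) is $\phi(S)-\phi(S\setminus\{x\})$. Placing $x$ on top of a ranking that is optimal for $S\setminus\{x\}$ proves the inequality.

For the second claim, use induction on $|S|$, starting from $q_d(\emptyset)=0$. Let $S\notin\mathcal F$, and let $S_1,\dots,S_l$ be the maximal members of $\mathcal F$ inside $S$. They contain no cycle, since the union along a cycle would be a larger member.

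Two consequences follow. First, every member of $\mathcal F$ inside $S$ with at least two letters lies in exactly one $S_i$. Second, the $S_i$ can be ordered so that each meets the union of its predecessors in at most one letter. Arbitrary rankings of the $S_i$ therefore extend to a common ranking.

Singletons contribute a term $s(S)=\sum_{\{x\}\in\mathcal F,\,x\in S}d(x,\{x\})$ that does not depend on the ranking. Hence
$$\phi(S)=s(S)+\sum_i\big(\phi(S_i)-s(S_i)\big).$$
By the induction hypothesis, the right side equals $\sum_{T\subsetneq S}q_d(T)$. Thus $q_d(S)=0$. ∎

**Theorem 3.**

(a) If some capacity-achieving input of $W$ has a random utility posterior, then $C_{0fa}(W,V)=C(W)$ for every $V$ with $C(V)>\log k$.

(b) If $W$ is cycle-closed and no capacity-achieving input has a random utility posterior, then there is a $\delta>0$ such that
$$C_{0fa}(W,V)\le C(W)-\delta\quad\text{for every $V$ with }C(\bar V)\le\delta.$$

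*Proof.* In case (a), equation (2) gives $\Gamma(P)=C(W)$ for that input. Apply Theorem 1, and Theorem 2 with $V_1$ absent.

For (b), it suffices by (5) and Theorem 1 to show that $\max_P\Lambda(P)<C(W)$. We can then take $\delta$ to be half of the gap. The maximum is attained, by upper semicontinuity. Suppose that $\Lambda(P)=C(W)$.

By (5), $P$ achieves capacity and $I(P,\bar W)=I(P,W)$. So the posterior depends on $y$ only through its menu. Write it as $p(x|T)$. Put $\bar Q=P\bar W$ and $\mathcal F=\{T:\bar Q(T)>0\}$. This family consists of the menus that meet the support of $P$, so it is cycle-closed.

By hypothesis, $p$ lies outside the convex hull of the functions $\mathbf 1\{\pi(T)=x\}$ on $\mathcal F$. There is therefore a separating function $d$ with
$$\sum_{x\in T\in\mathcal F}p(x|T)\,d(x,T)>\phi(\mathcal X).\tag{20}$$
For small $\theta>0$ define
$$\lambda(x,T)=\frac{\bar Q(T)+\theta\,d(x,T)}{1+\theta\,\phi(\mathcal X)}\quad(x\in T\in\mathcal F),\qquad q(T)=\frac{\bar Q(T)+\theta\,q_d(T)}{1+\theta\,\phi(\mathcal X)},$$
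and let $\lambda$ vanish elsewhere. By Lemma 2, $q_d$ vanishes wherever $\bar Q$ does. Hence $q$ is a probability distribution, and (19) shows that $(\lambda,q)$ is admissible. Substituting in (4),
$$\Lambda(P)\le I(P,\bar W)-\theta\Big(\sum_{x,T}p(x|T)\,d(x,T)-\phi(\mathcal X)\Big)+O(\theta^2).$$
By (20) this is less than $C(W)$ for small $\theta$, a contradiction. ∎

Part (b) covers every link without a disprover. In particular, take a perfect feedback link and let each letter be replaced by a uniformly random one with probability $\eta>0$. The capacity drops by at least $\delta$, however small $\eta$ is. Part (b) also covers links that satisfy the hypothesis of [4] and have arbitrarily large capacity, such as a weak erasure channel in parallel with many binary symmetric channels.

The condition of Theorem 3 can be tested by solving a triangular linear system. When all sets are menus, the following statement is Falmagne's theorem [17], and the numbers $K$ are the Block–Marschak polynomials [14].

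**Proposition 1.** Let $\mathcal F$ be a cycle-closed family of sets with at least two letters each, and let $p(\cdot|T)$ be a distribution on $T$ for each $T\in\mathcal F$. Define $K(x,S)$, for $x\in S\in\mathcal F$, by
$$p(x|T)=\sum_{S\in\mathcal F,\ S\supseteq T}K(x,S).$$
Then $p$ agrees on $\mathcal F$ with a random utility model if and only if $K\ge0$.

*Proof.* Fix $\pi$ and $x$, and consider the maximal members $S$ with $\pi(S)=x$. Two of them share only $x$, since otherwise their union would be a larger such member. So for $x\in T\in\mathcal F$, the indicator $\mathbf 1\{\pi(T)=x\}$ counts the maximal members that contain $T$. Thus $K\ge0$ for each ranking, and hence for mixtures.

Conversely, let $K\ge0$. For every $d$, Lemma 2 gives
$$\sum_{x,T}p(x|T)d(x,T)\le\sum_{x,S}K(x,S)\sum_{x\in T\subseteq S}q_d(T)=\sum_Tq_d(T)=\phi(\mathcal X).$$
So no hyperplane separates $p$ from the rankings. ∎

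Singleton menus impose no condition and can be dropped before applying this test.

### D. The exact capacity

Call $W$ *steep* if
$$\bar W(T|x)\ge2k\,\bar W(T\setminus\{a\}\,|\,x)\quad\text{for all sets $T$ and distinct }x,a\in T.\tag{21}$$
In words, excluding one more input costs at least a factor $2k$ in probability. These linear inequalities define a full-dimensional polytope of menu channels, since $\bar W(T|x)\propto(3k)^{|T|}$ satisfies all of them strictly.

**Theorem 4.** Let $V=V_1\times V_2$, where $C_{0u}(V_1)=C(V_1)=r$, the link $V_2$ has no disprover, and $C(V_2)>\log k$. Then
$$C_{0fa}(W,V)=\max_P\min\{I(P,W),\ \Gamma(P)+r\}\tag{22}$$
in each of the following cases.

(a) $W$ is steep.

(b) $W$ has the same zeros as, and is sufficiently close to, a cycle-closed channel $W_0$ whose capacity-achieving input $P_0$ is unique, has full support, and has a random utility posterior.

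By [7], $V_1$ may be any factorizing channel, including noiseless, erasure and Z-channels.

*Proof.* Here $C(\bar V)\le r$. By Theorems 1 and 2, it is enough to prove $\Lambda(P)\le\Gamma(P)$ for the inputs that matter in (7).

Fix $P$ and a maximizer $\rho$ in (1). Put
$$\lambda(x,T)=\frac{P(x)\bar W(T|x)}{\rho(x|T)},$$
with $\lambda(x,T)=0$ when the numerator vanishes. Apply (18) with $\mathcal F=\mathcal D$ and $d=\lambda$.

Moving a small mass toward any ranking $\pi$ cannot increase (1). Therefore $\sum_T\lambda(\pi(T),T)\le1$ for every $\pi$. The average of this sum under the optimal random ranking is $1$, so $\phi(\mathcal X)=1$. If $q_\lambda\ge0$, then $(\lambda,q_\lambda)$ is admissible by Lemma 2, and its value in (4) is exactly $\Gamma(P)$. It remains to check this sign.

(a) Let $\ell(T)=\max_{x\in T}\lambda(x,T)$. For $x\in T'\subseteq T$, every random utility model has $\rho(x|T')\ge\rho(x|T)$. Together with (21), this gives
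$$\ell(T')\le(2k)^{-|T\setminus T'|}\,\ell(T).$$
Consequently, for $a\in T$,
$$\phi(T\setminus\{a\})\le\sum_{\emptyset\ne T'\subseteq T\setminus\{a\}}\ell(T')\le\frac{\ell(T)}{2k}\Big(1+\frac1{2k}\Big)^{k-1}\le\frac{\sqrt e}{2k}\,\ell(T).$$
Also $\phi(T)\ge\ell(T)$. Assume inductively that $q_\lambda\ge0$ on the proper subsets of $T$. Then
$$q_\lambda(T)\ge\phi(T)-\sum_{a\in T}\phi(T\setminus\{a\})\ge\Big(1-\frac{\sqrt e}2\Big)\ell(T)\ge0.$$
This holds for every $P$.

(b) Let $\rho_0$ be the posterior of $(P_0,W_0)$, and put $\bar Q_0=P_0\bar W_0$. As $(P,W)\to(P_0,W_0)$, the minimum in (2) tends to zero, as the choice $\rho=\rho_0$ shows. By Pinsker's inequality, the optimal $\rho$ tends to $\rho_0$ on $\mathcal D$. Hence $\lambda(x,T)\to\bar Q_0(T)$, and so $q_\lambda\to\bar Q_0$.

The limit is positive on $\mathcal D$, and $q_\lambda$ vanishes outside $\mathcal D$ by Lemma 2. So $q_\lambda\ge0$ for all $P$ in a fixed neighborhood of $P_0$ and all $W$ near $W_0$. Outside that neighborhood, $I(P,W)$ stays below $C(W_0)$ by a fixed margin, because $P_0$ is unique. Meanwhile $\Gamma(P_0)\to C(W_0)$ as $W\to W_0$. So inputs outside the neighborhood cannot make (7) exceed (22). ∎

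**Example 1 (water-filling).** Let $\mathcal X=\mathbb Z_k$ with $k\ge3$. Let $w$ be a positive distribution on the nonzero residues, and let $0<\eta\le1/(2k+1)$. On input $x$, the output is "not $x+g$" with probability $\eta w_g$, and an erasure with probability $1-\eta$.

This channel is steep. By concavity and shift invariance, the uniform input is optimal in (7), and the random ranking may be taken shift-invariant. Such a ranking has $\rho(x|\mathcal X\setminus\{x+g\})=p_g$, where $p$ can be any distribution with all $p_g\ge1/k$. The excess $p_g-1/k$ is the probability that $x+g$ is first and $x$ is second. For the links of Theorem 4,
$$C_{0fa}=\min\Big\{\eta\sum_gw_g\log(kw_g),\ \ r+\eta\sum_gw_g\log(kp_g)\Big\},\qquad p_g=\max\{1/k,\,cw_g\},$$
where $c$ makes $\sum_gp_g=1$. At $r=0$, the Shannon capacity is reached exactly when every $w_g\ge1/k$.

**Example 2 (the formula needs a hypothesis).** Let $\mathcal X=\mathbb Z_5$. On input $x$, the output is the set $N_x=\{x-1,x,x+1\}$ with probability $0.99$. Otherwise it is a uniformly random set containing $x$. All nonempty sets are menus, so the channel is cycle-closed.

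For any ranking, the letters with $\pi(N_x)=x$ form an independent set of the pentagon. So $\sum_x\rho(x|N_x)\le2$, and
$$\Gamma(P)\le0.99\log2+0.01\log5<0.71\quad\text{for all }P.$$
On the other hand, each of Shannon's words $(v,2v)$ [1] is the only such word in the box $N_v\times N_{2v}$. An outer erasure code therefore achieves the rate $\tfrac12(0.99)^2\log5>0.78$ with no undetected errors and no feedback. Thus (22) fails for this channel when $r$ is small.

### E. Without feedback

The scheme of [4] reaches $C$ exactly when $C_{0u}=C$. Csiszár and Narayan conjectured that this equality requires factorization on a capacity-achieving set of inputs [7], [11]. Lemma 1 gives a weaker necessary condition that holds for every DMC.

Let $\mathcal W$ be the set of channels $W'$ from $\mathcal X$ to subsets of $\mathcal X$ such that $W'(T|x)=0$ for $x\notin T$, and
$$\sum_{T\subseteq S}W'(T|x)\ge\sum_{T\subseteq S}\bar W(T|x)\quad\text{for all }x\text{ and }S.$$

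**Theorem 5.** For every $W$,
$$C_{0u}(W)\le\max_P\min_{W'\in\mathcal W}I(P,W').\tag{23}$$
If $C_{0u}(W)=C(W)$, then some capacity-achieving $P$ has the following property. For each $x$ in its support there are numbers $c_x\in\mathbb R$ and $\nu_x(S)\ge0$ with
$$\log P_{X|Y}(x|y)=c_x+\sum_{S\supseteq T(y)}\nu_x(S)\quad\text{whenever }W(y|x)>0.\tag{24}$$

*Proof.* Take zero-undetected-error codes of rate $R$ with vanishing maximal erasure probability. Pass to constant-composition subcodes whose types converge to some $P$, and fix $W'\in\mathcal W$.

For a codeword $x^n$, apply Lemma 1 with $A=\{x^n\}$, with $B$ the set of other codewords, with $\lambda=\bar W$, and with $q_t=W'(\cdot|x_t)$. It shows that the box isolates $x^n$ with at least as high a probability under $W'$ as under $W$. The codes are thus reliable for $W'$, and Fano's inequality gives $R\le I(P,W')$. This proves (23).

If $C_{0u}=C$, a maximizer $P$ in (23) achieves capacity, and $\bar W$ attains the inner minimum. In particular $I(P,\bar W)=I(P,W)$, so the posterior is a function $p(x|T)$ of the menu.

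Fix $x$ with $P(x)>0$. Let $e$ be a real function on the menus containing $x$, with total sum zero and with $\sum_{T\subseteq S}e(T)\ge0$ for all $S$. Adding a small positive multiple of $e$ to row $x$ of $\bar W$ gives a channel in $\mathcal W$. Differentiating the mutual information yields
$$\sum_Te(T)\log p(x|T)\ge0.$$
Farkas' lemma now gives (24). ∎

**Example 3 (feedback without a disprover helps).** Rank the vertices of the 4-cycle $\mathbb Z_4$ as follows. Pick the first uniformly, pick the second uniformly from its two neighbors, and order the remaining two at random. Let $\rho$ be the resulting model. Take as outputs the eleven sets with at least two letters, and put $W(T|x)=\frac4{11}\rho(x|T)$.

By symmetry the uniform input achieves capacity, and its posterior is $\rho$. Theorem 3 gives $C_{0fa}(W,V)=C(W)$ for every $V$ with $C(V)>\log4$, including links with no disprover.

Every capacity-achieving input has the same output law, so its posterior at $x$ is a constant multiple of $\rho(x|\cdot)$. The value of $\rho(x|\cdot)$ is $\frac12$ on the menu $\{x,x+2\}$, is $\frac38$ on each of the two triples containing that menu, and is $\frac14$ on $\mathbb Z_4$. Condition (24) would force
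$$\nu_x(\{x,x+2\})=\log\frac{(1/2)(1/4)}{(3/8)^2}=\log\frac89<0.$$
Hence $C_{0u}(W)<C(W)$, and the lower bound of [4] is strict for this channel.

## IV. Conclusion

Perfect feedback makes the zero-error capacity depend only on the Shannon capacity and on the existence of a disprover. With noisy feedback, the posterior matters as well. Among cycle-closed channels with a disprover, every link of capacity above $\log|\mathcal X|$ reaches the Shannon capacity exactly when some optimal input has a random utility posterior. For steep channels and the product links of Theorem 4, the capacity is given by the single-letter formula (22).

Two questions remain. We do not know whether Theorem 3(b) holds for all channels that are not cycle-closed. Nor do we know the least feedback capacity that can replace $\log|\mathcal X|$ in Theorem 3(a).
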